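# A Short Proof of the $\mathcal O(\epsilon^{-1})$ Sample Complexity of Model-Free Natural Policy Gradient and Gauss–Newton Methods for Stochastic LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Gros and Iannelli state that model-free natural policy gradient and Gauss–Newton iterations find an $\epsilon$-optimal linear quadratic regulator from one dataset of $\mathcal O(\epsilon^{-1})$ transitions. This paper gives a short, self-contained proof. One Lyapunov inequality yields stability and convergence of both methods, with the original step sizes and rates, under estimation errors of order $\sqrt\epsilon$ instead of $\epsilon$. One application of Bernstein's inequality then bounds the error for all iterates at once. The original argument passes through an estimation rate that no estimator can attain, so its primal–dual routine is replaced by a linear solve on the same data.

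## 1. Introduction

Policy gradient methods improve a controller using quantities estimated from data. The linear quadratic regulator (LQR) is the standard problem on which to ask how much data they need. With exact gradients, the natural policy gradient (NPG) and the Gauss–Newton method (GNM) converge linearly [Fazel et al. (2018)]. For unknown dynamics, zeroth-order methods need $\mathcal O(\epsilon^{-1})$ samples up to logarithmic factors [Moghaddam et al. (2025); Li and Xie (2026)].

Another family of methods estimates the matrices in the update from the Bellman equation. Krauth et al. (2019) analyzed policy iteration with fresh data at each step. Zhou and Lu (2023) and Ju et al. (2025) obtained $\mathcal O(\epsilon^{-1})$ for NPG up to logarithms, the latter from a single trajectory. Song et al. (2025), abbreviated SGI below, reuse one dataset and state the bound $\mathcal O(\epsilon^{-1})$ for both NPG and GNM. They combine two convergence theorems (their Theorems 6 and 7) with a multi-epoch primal–dual estimator (their Theorem 5).

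Several ideas used here are known. Mania et al. (2019) showed that the cost gap is quadratic in the estimation error for certainty equivalence. Ju et al. (2025), the closest earlier analysis, showed this for NPG, using a smaller step size and perturbation bounds for stability and for the state covariance. Rodríguez et al. (2026) proved a local version for policy iteration, in which the error is absorbed into the state weight, as it is below. Related robustness results are due to Pang and Jiang (2021) and, for continuous-time plants, Cui et al. (2025). Our Lyapunov argument descends from Hewer (1971). Reading a gradient step as damped policy iteration follows Bhandari and Russo (2021), and a related induction in the matrix order appears in [arXiv:2612.43293].

In this work, we compare each inexact step directly with the greedy gain. This treats NPG and GNM together. It needs no convergence theorem for the exact iteration, no stability radius, and no perturbation bound for the cost or the covariance. The statistical part uses one sample average that does not depend on the gain, so saddle-point estimates, martingales and epochs are not needed either. Beyond textbook facts on LQR and Gaussian vectors, the only imported result is Bernstein's inequality.

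Theorem 2 and Corollary 1 give the convergence theorems of SGI for any estimator. Theorem 3 gives the sample complexity, for the last iterate and without an informativity assumption. Two statements of SGI cannot be kept as printed, as Section 6 shows.

- No estimator attains parameter error $\epsilon$ from $\mathcal O(\epsilon^{-1})$ samples, the rate in their Theorem 5. We prove this rate for the *squared* error, which suffices. Our sample bound concerns the estimator of Section 3, not their primal–dual routine.
- The constant in their GNM tolerance can fail when the input weight is small. Ours holds for every weight, and it covers theirs in the range their proof requires.

### Notation

The symbols $\succeq$ and $\succ$ refer to the semidefinite order, $\lambda_1$ is the smallest eigenvalue, and $\|\cdot\|$ is the Euclidean or spectral norm. Vertical stacking is written $[x;u]$.

## 2. Problem Setting and Preliminaries

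Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,$$
with $(A,B)$ unknown and stabilizable, and with independent noise $w_t\sim\mathcal N(0,\Sigma_w)$. The stage cost is $x^\top Qx+u^\top Ru$. As in SGI, the matrices $Q,R,\Sigma_w\succ0$ are known. For a feedback $u=Kx$, put $A_K:=A+BK$ and $Q_K:=Q+K^\top RK$. Let $\mathcal S$ be the set of gains for which $A_K$ is Schur stable.

For $K\in\mathcal S$, the map $X\mapsto X-A_K^\top XA_K$ has the inverse
$$\mathcal L_K(Y):=\sum_{t\ge0}(A_K^\top)^tYA_K^t .$$
This inverse preserves the semidefinite order, and $\mathcal L_K(Y)\succeq Y$ if $Y\succeq0$. The value matrix $P_K$, the average cost $C(K)$ and the stationary covariance $\Sigma_K\succeq\Sigma_w$ satisfy
$$P_K=\mathcal L_K(Q_K),\qquad C(K)=\operatorname{Tr}(\Sigma_wP_K),\qquad \operatorname{Tr}(\Sigma_w\mathcal L_K(Y))=\operatorname{Tr}(\Sigma_KY).\tag{1}$$
Let $K^*$ be the unique minimizer of $C$, and let $g(K):=C(K)-C(K^*)$.

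Fix an initial gain $K_0\in\mathcal S$, and write $P_0,C_0,g_0$ for $P_{K_0},C(K_0),g(K_0)$. Define
$$q:=\lambda_1(Q),\quad r:=\lambda_1(R),\quad \mu:=\lambda_1(\Sigma_w),\quad s:=\|\Sigma_{K^*}\|,$$
$$h:=\|R+B^\top P_0B\|,\quad p:=C_0/\mu,\quad \kappa:=p/q .$$
The iterates will be shown to stay in the set
$$\mathcal K:=\{K\in\mathcal S:\ C(K)\le C_0,\ P_K\preceq2P_0\},$$
which contains $K_0$. By (1), $C(K)\ge\mu\|P_K\|$ and $C(K^*)\ge qs$. Hence
$$\|P_K\|\le p\ \text{ on }\mathcal K,\qquad P_0\preceq\kappa Q,\qquad \mu\le s\le\kappa\mu.\tag{2}$$

### 2.1 Policy Gradient Updates and the Greedy Gain

At a current gain $K\in\mathcal S$, let $H:=R+B^\top P_KB$ and $G:=B^\top P_KA$. Given estimates $\hat H,\hat G$ and a step size $\eta$, the next gain is
$$\text{NPG:}\quad K'=K-2\eta(\hat HK+\hat G),\qquad\qquad \text{GNM:}\quad K'=K-2\eta(K+\hat H^{-1}\hat G).\tag{3}$$
The *estimation error* is $e:=\max\{\|\hat H-H\|,\|\hat G-G\|\}$. SGI use the Euclidean error of a vector $\xi_K$ that stacks $B^\top P_KA$, $B^\top P_KB$ and $P_K$. That error is at least $e$, so a hypothesis on $e$ is weaker.

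Define the greedy gain $K^+:=-H^{-1}G$ and, for any gain $L$,
$$Z(L):=(L-K^+)^\top H(L-K^+)\succeq0 .$$
Completing the square shows that $Q_L+A_L^\top P_KA_L-Z(L)$ does not depend on $L$. Evaluating it at $L=K$ gives
$$Q_L+A_L^\top P_KA_L=P_K-Z(K)+Z(L).\tag{4}$$
The convergence proof uses (4) at $L=K'$, $L=K_0$ and $L=K^*$. The first choice gives the following lemma.

**Lemma 1.** *Let $K\in\mathcal S$, $\theta\in(0,1]$ and $\nu\in[0,1)$. Suppose a gain $K'$ satisfies*
$$Z(K')\preceq(1-\theta)Z(K)+\theta\nu Q.\tag{5}$$
*Then $K'\in\mathcal S$ and*
$$(1-\theta\nu)P_{K'}\preceq P_K-\theta Z(K).\tag{6}$$

**Proof.** By (4), (5) and $Q\preceq Q_{K'}$,
$$P_K-A_{K'}^\top P_KA_{K'}\succeq(1-\theta\nu)Q_{K'}+\theta Z(K)\succ0 .$$
Since $P_K\succ0$, Lyapunov's criterion gives $K'\in\mathcal S$. Now apply $\mathcal L_{K'}$ and use $\mathcal L_{K'}(Z(K))\succeq Z(K)$. ∎

For $K\in\mathcal K$, take $K'=K^+$, $\theta=1$ and $\nu=0$ in the lemma. This gives
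$$\mu r\|K-K^+\|^2\le\operatorname{Tr}(\Sigma_wZ(K))\le C(K)-C(K^+)\le g_0 .$$
Together with (2) and $H\succeq rI$, we obtain
$$\|K^+\|\le a:=\frac{\|A\|\|B\|p}{r},\qquad \|K\|\le b:=a+\sqrt{\frac{g_0}{\mu r}}.\tag{7}$$

## 3. From Data to the Update Matrices

The data are those of SGI: $N$ independent triples $(x,u,x_+)$ with
$$z:=[x;u]\sim\mathcal N(0,\Sigma_z),\qquad x_+=\Theta z+w,\qquad \Theta:=[A\ \ B].$$
Here $w\sim\mathcal N(0,\Sigma_w)$ is independent of $z$, and the user chooses $\Sigma_z=\operatorname{diag}(\Sigma_x,\Sigma_u)\succ0$. Let $d$ be the dimension of $z$.

For symmetric $P$, put $\mathcal T(P):=\Theta^\top P\Theta$. With $J_K:=[I;K]$, the Bellman equation reads
$$P_K=Q_K+J_K^\top\mathcal T(P_K)J_K,$$
and the bottom block row of $\mathcal T(P_K)$ is $[G\ \ \ H-R]$. It therefore suffices to estimate the linear map $\mathcal T$, which does not depend on $K$.

Let $v:=\Sigma_z^{-1/2}z$, and define the bounded random matrix
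$$V:=\tfrac12\,\Sigma_z^{-1/2}\Big((d+2)\frac{vv^\top}{\|v\|^2}-I\Big)\Sigma_z^{-1/2}.$$
Averaging over the samples, set
$$\hat{\mathcal T}(P):=\frac1N\sum_{k=1}^N\Big(x_+^{(k)\top}Px_+^{(k)}-\operatorname{Tr}(P\Sigma_w)\Big)V^{(k)}.\tag{8}$$
To evaluate a gain $K$, solve the linear equation
$$\hat P=Q_K+J_K^\top\hat{\mathcal T}(\hat P)J_K\tag{9}$$
for a symmetric $\hat P$. Then read $[\hat G\ \ \ \hat H-R]$ from the bottom block row of $\hat{\mathcal T}(\hat P)$.

**Remark 1.** The matrix $V$ acts as an instrumental variable, the classical remedy for the errors-in-variables bias of Bellman regression [Bradtke and Barto (1996)]. It is a normalized form of the weight in the second-order Stein identity [Li (1992)], chosen so that no sample Gram matrix has to be inverted. The procedure is model-free in the sense of SGI: it estimates the same three matrices and forms no estimate of $(A,B)$.

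## 4. Estimation Error Analysis

**Lemma 2.** *There is $c_0>0$, depending only on $\Theta,\Sigma_z,\Sigma_w$, such that for each $\omega\in(0,1]$, with probability at least $1-2d^4\exp(-c_0N\omega^2)$,*
$$\|\hat{\mathcal T}(P)-\mathcal T(P)\|\le\omega\|P\|\quad\text{for all symmetric }P.\tag{10}$$

Appendix A.1 contains the proof. On the event (10), everything that follows is deterministic.

**Theorem 1.** *Let $\beta:=p/\min\{q,r\}\ge1$ and $c_1:=2p(1+\beta\|\Theta\|^2)$. Suppose (10) holds with $\omega\le1/(2\beta)$. Then, for every $K\in\mathcal K$, equation (9) has a unique symmetric solution, and*
$$\|\hat P-P_K\|\le2p\beta\omega,\qquad e\le c_1\omega .$$

The proof is in Appendix A.2. Thus $\mathcal O(\epsilon^{-1})$ samples make the squared error at most $\epsilon$, simultaneously for all $K\in\mathcal K$. This uniformity is what permits data reuse, because the iterates depend on the dataset.

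## 5. Convergence of NPG and GNM

Fix $\sigma\in(0,1)$ and $\epsilon\in(0,g_0)$; for larger $\epsilon$, the gain $K_0$ is already $\epsilon$-optimal. Put
$$\tau:=\frac1{4\kappa}\sqrt{\frac{\sigma\epsilon}{\mu h}} .$$
The two methods differ only in the following parameters.

| Method | Step size | Damping $\theta$ | Tolerance $\Delta$ |
|---|---|---|---|
| NPG | $0<\eta\le 1/(2h)$ | $2\eta r$ | $r\tau/(1+b)$ |
| GNM | $0<\eta\le1/2$ | $2\eta$ | $\min\{r/2,\ r\tau/(1+a)\}$ |

In both cases $\theta\in(0,1]$. Define
$$\rho:=\frac{\theta\mu}{s}\in(0,1],\qquad \hat\gamma:=1-(1-\sigma)\rho,\qquad n:=\Big\lceil\frac{\ln(g_0/\epsilon)}{(1-\sigma)\rho}\Big\rceil .$$
These are the step sizes, contraction factors and iteration counts of Theorems 6 and 7 of SGI, with the counts rounded up to integers. Let $K_i$ be the iterates of (3), computed with arbitrary estimates, and let $e_i$ be the error at step $i$.

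**Theorem 2.** *For either method, if $K_i\in\mathcal K$ and $e_i\le\Delta$, then $K_{i+1}\in\mathcal K$ and*
$$g(K_{i+1})\le(1-\rho)g(K_i)+\rho\sigma\epsilon\le\hat\gamma\max\{g(K_i),\epsilon\}.\tag{11}$$
*Consequently, $g(K_j)\le\epsilon$ whenever $j\ge n$ and $e_0,\dots,e_{j-1}\le\Delta$.*

Appendix A.3 contains the proof. The convergence theorems of SGI follow.

**Corollary 1.** *Suppose that, at each step, $e_i>\Delta$ has probability at most $\delta$.*

1. *For each $i$, the probability that $K_i\in\mathcal K$ and $g(K_i)\ge\epsilon$, but the contraction $g(K_{i+1})\le\hat\gamma g(K_i)$ fails, is at most $\delta$.*
2. *With probability at least $1-n\delta$, we have $g(K_n)\le\epsilon$.*

*The hypothesis is implied by that of Theorem 6 of SGI for NPG, and by that of their Theorem 7 for GNM when $r\ge1$.*

The proof is in Appendix A.4. The condition $K_i\in\mathcal K$ holds whenever the earlier estimates met the tolerance, which is also the case treated by the induction in SGI. Their proof for GNM uses $2/r^2\le1$, so it already requires more than $r\ge1$. Theorem 2 and the next theorem hold for every $r>0$.

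**Algorithm 1 (model-free NPG/GNM).** Collect $N$ triples and form (8). For $i=0,1,\dots$, solve (9) at $K_i$ and compute $K_{i+1}$ from (3).

**Theorem 3.** *There is a constant $c$, depending only on $A,B,Q,R,\Sigma_w,\Sigma_z,K_0$, with the following property. Let $\delta\in(0,1)$ and*
$$N\ge\frac{c}{\sigma\epsilon}\ln\frac{2d^4}{\delta}.$$
*Then, for either method, with probability at least $1-\delta$, all iterates of Algorithm 1 are well defined and stabilizing, (11) holds at every step, and*
$$C(K_j)-C(K^*)\le\epsilon\quad\text{for all }j\ge n .$$

**Proof.** Take $\omega:=\min\{1/(2\beta),\Delta/c_1\}$. This is a minimum of positive constants and a constant multiple of $\sqrt{\sigma\epsilon}$. Since $\sigma\epsilon\le g_0$, we have $\omega^2\ge c_2\sigma\epsilon$ for a constant $c_2>0$. With $c:=1/(c_0c_2)$, Lemma 2 gives (10) with probability at least $1-\delta$.

On this event, $K_i\in\mathcal K$ implies $e_i\le\Delta$ by Theorem 1, and then $K_{i+1}\in\mathcal K$ by Theorem 2. By induction, Theorem 2 applies at every step. ∎

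## 6. Examples

Two scalar examples justify the departures from SGI. Neither is used in the proofs of the results above.

### 6.1 Parameter Error $\epsilon$ Requires Order $\epsilon^{-2}$ Samples

We use Le Cam's two-point argument. Let $B=Q=R=\Sigma_x=\Sigma_u=\Sigma_w=1$, $K=0$ and $A=\pm\epsilon$, where $0<\epsilon<1/2$. Then $G=\pm\epsilon/(1-\epsilon^2)$.

Suppose an estimator achieves $|\hat G-G|\le\epsilon$ with probability at least $3/4$ for both systems. The event $\{\hat G>0\}$ shows that the two data distributions have total variation distance at least $1/2$. Their Kullback–Leibler divergence is $N\,\mathbb E[(2\epsilon x)^2]/2=2N\epsilon^2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives
$$N\ge\frac1{4\epsilon^2}.$$
So the exponent in Section 4 is optimal.

Theorem 5 of SGI states a faster rate under an informativity assumption on the regressors $\Gamma^{(k)}$. Their Lemma 5 uses that assumption in the form $|\Gamma^{(k)\top}\zeta|\ge\sqrt\alpha\|\zeta\|$ for an arbitrary error vector $\zeta$. This fails for every nonzero $\zeta$ orthogonal to the vector $\Gamma^{(k)}$.

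### 6.2 The Printed GNM Tolerance for Small $r$

Let $A=1/2$, $B=t>0$, $R=t^2$, $Q=\Sigma_w=1$, $K_0=0$ and $\eta=1/2$. Let all estimates be exact except for $\hat H=H+t^2/2$. In the variable $k=tK$, the cost and the GNM update do not depend on $t$:
$$C=P=\frac{1+k^2}{1-(1/2+k)^2},\qquad k'=-\frac{P}{3+2P}.$$
We have $P\le4/3$ on $[-4/7,0]$, so all iterates lie in $[-4/17,0]$. The optimum is $k^*=-P^*/(2+2P^*)\le-1/4$, because $P^*\ge1$. Hence the cost gap always exceeds some $\epsilon>0$ that is independent of $t$.

For this $\epsilon$, the constants recalled in Appendix A.4 satisfy $b_K\propto t^{-1}$, $h_C\propto t$ and $\bar\Delta\sim t^{-2}$ as $t\to0$. Thus $\tau_0/\bar\Delta$ has order $t$, and the printed tolerance equals $t^2/2$ for small $t$. The estimates meet that tolerance, yet no iterate is $\epsilon$-optimal.

## 7. Conclusion

Inexact NPG and GNM are both damped steps toward the greedy gain. Identity (4) then gives stability, an invariant set and linear convergence, with a residual that is quadratic in the error. Estimating one gain-independent linear map yields the sample complexity $\mathcal O(\epsilon^{-1}\ln(1/\delta))$ from a single dataset. Only Lemma 2 uses the data model, so an extension to trajectory data would need only an estimate of $\mathcal T$ satisfying (10).

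## Appendix A. Proofs

### A.1 Proof of Lemma 2

We use Bernstein's inequality in the following form [Vershynin (2018), Corollary 2.8.3]. If $X_1,\dots,X_N$ are independent and centered, with $\mathbb E\exp(|X_k|/\psi)\le2$, then
$$\mathbb P\Big\{\Big|\frac1N\sum_kX_k\Big|\ge t\Big\}\le2\exp(-c_BNt^2/\psi^2)\qquad\text{for }0\le t\le\psi,$$
where $c_B>0$ is an absolute constant.

*Mean.* For symmetric $M$ and $v\sim\mathcal N(0,I)$, the Gaussian fourth moments give
$$\mathbb E[(v^\top Mv)vv^\top]=2M+\operatorname{Tr}(M)I .$$
The length and direction of $v$ are independent. Dividing the integrand by $\|v\|^2$ therefore multiplies this expectation by $\mathbb E\|v\|^2/\mathbb E\|v\|^4=1/(d+2)$. Since $\mathbb E[v^\top Mv]=\operatorname{Tr}M$,
$$\mathbb E\Big[(v^\top Mv)\Big((d+2)\frac{vv^\top}{\|v\|^2}-I\Big)\Big]=2M .$$
Applying this to $\Sigma_z^{1/2}M\Sigma_z^{1/2}$ gives $\mathbb E[(z^\top Mz)V]=M$. Moreover,
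$$\mathbb E[x_+^\top Px_+-\operatorname{Tr}(P\Sigma_w)\mid z]=z^\top\mathcal T(P)z .$$
Hence $\mathbb E\,\hat{\mathcal T}(P)=\mathcal T(P)$.

*Deviation.* The $(l,m)$ entry of $\hat{\mathcal T}(P)$ is $\sum_{i,j}P_{ij}\bar X_{ijlm}$, where $\bar X_{ijlm}$ is the sample mean of
$$X_{ijlm}:=(x_+x_+^\top-\Sigma_w)_{ij}V_{lm}.$$
There are at most $d^4$ such variables. Since $V$ is bounded and $x_+$ is Gaussian, some $\psi\ge1$ satisfies $\mathbb E\exp(|X-\mathbb EX|/\psi)\le2$ for all of them.

Apply Bernstein's inequality with $t=\omega/d^3$, take a union bound, and set $c_0:=c_B/(\psi^2d^6)$. With the stated probability, every sample mean is within $t$ of its expectation. Each entry of $\hat{\mathcal T}(P)-\mathcal T(P)$ then has modulus at most $td^2\|P\|$, so its spectral norm is at most $td^3\|P\|=\omega\|P\|$. ∎

### A.2 Proof of Theorem 1

Let $\mathcal E:=\hat{\mathcal T}-\mathcal T$. Since $\Theta J_K=A_K$, equation (9) is equivalent to
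$$\hat P=P_K+\Phi(\hat P),\qquad \Phi(P):=\mathcal L_K\big(J_K^\top\mathcal E(P)J_K\big).$$
We have $J_K^\top J_K=I+K^\top K\preceq Q_K/\min\{q,r\}$. By (10) and the monotonicity of $\mathcal L_K$,
$$\pm\Phi(P)\preceq\frac{\omega\|P\|}{\min\{q,r\}}P_K\preceq\beta\omega\|P\|I .$$
So the linear map $\Phi$ on symmetric matrices has norm at most $\beta\omega\le1/2$. The solution therefore exists and is unique, with $\|\hat P\|\le2p$ and $\|\hat P-P_K\|\le2p\beta\omega$. The norm of a block is at most that of the whole matrix, so
$$e\le\|\hat{\mathcal T}(\hat P)-\mathcal T(P_K)\|\le\omega\|\hat P\|+\|\Theta\|^2\|\hat P-P_K\|\le c_1\omega .\qquad∎$$

### A.3 Proof of Theorem 2

Write $K=K_i$, $K'=K_{i+1}$, $\tilde H=\hat H-H$ and $\tilde G=\hat G-G$. Put
$$\nu:=\frac{\sigma\epsilon}{2\kappa C_0}\le\frac1{2\kappa}.$$
Since $C_0=\kappa\mu q$, we have $8h\tau^2=\nu q$. Since $P_K\preceq2P_0$,
$$rI\preceq H\preceq2(R+B^\top P_0B)-R\preceq(2h-r)I.\tag{12}$$

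*Step 1: both updates satisfy (5).* Using $G=-HK^+$, rewrite (3) as
$$K'-K^+=D(K-K^+)-\theta F,$$
where
$$\begin{aligned}
\text{NPG:}\quad&D=I-2\eta H,&&F=(\tilde HK+\tilde G)/r,\\
\text{GNM:}\quad&D=(1-\theta)I,&&F=\hat H^{-1}(\tilde HK^++\tilde G).
\end{aligned}$$
For NPG, (12) and $2\eta h\le1$ place the eigenvalues of $2\eta H$ in $[\theta,2-\theta]$. For GNM, $e_i\le r/2$ gives $\|\hat H^{-1}\|\le2/r$. Thus, in both cases, $D$ commutes with $H^{1/2}$ and $\|D\|\le1-\theta$, while (7) and $e_i\le\Delta$ give $\|F\|\le2\tau$. For every vector $x$,
$$\|H^{1/2}(K'-K^+)x\|\le(1-\theta)\|H^{1/2}(K-K^+)x\|+\theta\|H^{1/2}Fx\| .$$
Squaring and using convexity gives $Z(K')\preceq(1-\theta)Z(K)+\theta F^\top HF$. Finally, $F^\top HF\preceq8h\tau^2I\preceq\nu Q$. So (5) holds, and Lemma 1 gives $K'\in\mathcal S$ and (6).

*Step 2: $P_{K'}\preceq2P_0$.* By (4) at $L=K_0$, and because $2\nu P_0\preceq Q\preceq Q_{K_0}$ by (2),
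$$P_K-Z(K)\preceq Q_{K_0}+2A_{K_0}^\top P_0A_{K_0}=2P_0-Q_{K_0}\preceq2(1-\nu)P_0 .$$
Substituting into (6) gives
$$(1-\theta\nu)P_{K'}\preceq(1-\theta)P_K+\theta\big(P_K-Z(K)\big)\preceq2(1-\theta\nu)P_0 .$$
Hence $P_{K'}\preceq2P_0$, and in particular $C(K')\le2C_0$.

*Step 3: contraction.* By (4) at $L=K^*$,
$$P_K-A_{K^*}^\top P_KA_{K^*}\preceq Q_{K^*}+Z(K).$$
Apply $\mathcal L_{K^*}$ and take the trace against $\Sigma_w$. This recovers the gradient domination bound of Fazel et al. (2018):
$$g(K)\le\operatorname{Tr}(\Sigma_{K^*}Z(K))\le\frac s\mu\operatorname{Tr}(\Sigma_wZ(K)).$$
The trace of (6) against $\Sigma_w$ now yields
$$g(K')\le(1-\rho)g(K)+\theta\nu C(K').$$
By Step 2 and (2), $\theta\nu C(K')\le\theta\sigma\epsilon/\kappa\le\rho\sigma\epsilon$. This proves (11). It also gives $g(K')\le g_0$, so $K'\in\mathcal K$.

Iterating (11) gives $g(K_j)\le\max\{\hat\gamma^jg_0,\epsilon\}$. For $j\ge n$, we have $\hat\gamma^jg_0\le\exp(-(1-\sigma)\rho j)\,g_0\le\epsilon$. ∎

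### A.4 Proof of Corollary 1

Claim 1 is immediate from (11). Claim 2 follows from Theorem 2 and a union bound over $i<n$.

It remains to compare tolerances. In our notation, those of SGI are $r\tau_0/(1+b_K)$ for NPG and $\min\{r/2,\tau_0/\bar\Delta\}$ for GNM, where
$$\tau_0=\frac{\sigma\epsilon\mu}{h_Cs},\qquad \bar\Delta=\frac1r+\frac r2+ra,\qquad b_K=a+\frac1r\sqrt{\frac{g_0(\|R\|+\|B\|^2p)}{\mu}},$$
$$h_C=6\kappa^2b_K\|R\|\operatorname{Tr}(\Sigma_w)\Big(1+b_K\|B\|\big(\|A\|+\|B\|b_K\big)\Big).$$
Only these definitions are used. From $\|R\|+\|B\|^2p\ge h\ge r$ we get $b_K\ge b$ and
$$h_C\ge6\kappa^2\mu rb_K\ge6\kappa^2\sqrt{\mu hg_0}.$$
Since $\mu\le s$, $\sigma\epsilon\le g_0$ and $\kappa\ge1$,
$$\tau_0\le\frac{\sigma\epsilon}{6\kappa^2\sqrt{\mu hg_0}}\le\tau .$$
So their NPG tolerance is at most $\Delta$. If $r\ge1$, then $\bar\Delta\ge(1+a)/r$, and their GNM tolerance is at most $\Delta$ as well. ∎
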